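# Breaking Ties in Fitness-for-Use: Can the Most Private Mechanism Be Found?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Gaussian mechanisms can meet the same per-query variance targets at the same minimal privacy cost. Xiao et al. showed that exactly one of them is best when the costs to the different record types are compared lexicographically, and they proposed a soft max relaxation for finding it. We ask whether this mechanism can be found. Whenever there is a tie to break, the relaxation converges to it if and only if the accuracy smoothing parameter grows infinitely faster than the privacy smoothing parameter. The published schedule keeps the two equal, and we identify the mechanism it converges to instead. We then give an algorithm that, for every workload and all but an arbitrarily small fraction of targets, computes the most private mechanism to any precision in polynomial time. For worst-case targets, any nontrivial approximation of its privacy profile is PosSLP-hard, even for counting queries of bounded size.

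## 1 Introduction

A statistical agency that promises a margin of error for each published count still has choices to make about its noise. Xiao, Ding, Wang, Zhang and Kifer [19] make these choices in two stages. The first stage minimizes the privacy cost of the most exposed record type, subject to the variance targets. The second breaks ties by protecting the second most exposed type as well as possible, then the third, and so on. They prove that this leaves a single covariance matrix $\Sigma^*$. Its privacy profile gives each person's guarantee and determines which further queries can be answered for free.

The first stage is a semidefinite program and is well understood. The second is a sequence of programs, each posed on the exact optimal set of its predecessor, so a small early error can change the later problems completely. Lexicographic optima of convex sets are known to be unstable in this way [1]. We ask whether one can get close to $\Sigma^*$, either with the method of [19] or with any other. To our knowledge, this question has not been studied.

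The paper makes four contributions.

- **Structure.** $\Sigma^*$ is the only feasible covariance that splits into independent layers, each with its own optimality certificate (Theorem 1).
- **The limit of the soft max.** The relaxation of [19] has a privacy parameter $t_1$ and an accuracy parameter $t_2$. On every instance with a tie, it converges to $\Sigma^*$ exactly when $t_2/t_1\to\infty$. The published choice $t_1=t_2$ therefore breaks every tie incorrectly. We determine the limit for each positive finite ratio (Theorem 2).
- **Hardness.** It is PosSLP-hard to tell whether $\Sigma^*$ spends almost all or almost none of the privacy budget on a given record type (Theorem 3).
- **An algorithm.** For every workload and most targets, $\Sigma^*$ can be computed in time polynomial in the input length and the number of digits requested (Theorems 4 and 5).

Section 2 fixes notation, Section 3 states the problem, and Section 4 reviews related work. Section 5 contains the first three results, Section 6 gives the algorithm, and Section 7 concludes. Proofs are in the appendix.

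## 2 Notation and Background

| Symbol | Meaning |
|---|---|
| $W=LB$ | $m\times d$ workload of rank $k$ |
| $b_i\in\mathbb R^k$ | column $i$ of $B$, representing a record type, or *cell* |
| $v_j\in\mathbb R^k$ | row $j$ of $L$, representing a query |
| $p_i,\ q_j$ | cost of cell $i$, variance of query $j$ |
| $c_j>0$ | variance target of query $j$ |
| $\alpha$ | smallest feasible value of $\max_i p_i$ |

*Table 1: Notation.*

On a vector of counts $x$, a linear query mechanism releases $L(Bx+N(0,\Sigma))$, where $\Sigma\succ0$. Both the $b_i$ and the $v_j$ span $\mathbb R^k$. Zero vectors play no role, and we discard them. Define the convex functions
$$p_i(\Sigma)=o_i+b_i^T\Sigma^{-1}b_i,\qquad q_j(\Sigma)=v_j^T\Sigma v_j .$$
The *offsets* $o_i\ge0$ record privacy that has already been spent. They are zero in [19]. We allow nonzero offsets only in Section 5.2 and in auxiliary instances.

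The vector $p(\Sigma)$ is the *privacy profile*. Its $i$th entry determines the $(\epsilon,\delta)$ curve for records in cell $i$, and its largest entry determines the curve of the mechanism [19]. We call $\Sigma$ *feasible* if $q_j(\Sigma)\le c_j$ for all $j$.

**Definition 1 (Refined privacy ordering [19]).** $\Sigma\preceq_R\Sigma'$ if $p(\Sigma)$ is lexicographically at most $p(\Sigma')$ after both are sorted in decreasing order.

A *change of coordinates* replaces $b_i,v_j,\Sigma$ by $T^{-1}b_i,\ T^Tv_j,\ T^{-1}\Sigma T^{-T}$. It preserves $W$, $p$ and $q$.

PosSLP is the problem of deciding whether a straight-line program, built from the constant $1$ and the operations $+,-,\times$, outputs a positive integer. An oracle for it simulates unit-cost rational arithmetic and solves the sum-of-square-roots problem [2]. It is not known to lie in NP. Under an algebraic conjecture, PosSLP $\in$ BPP implies NP $\subseteq$ BPP [5].

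## 3 The Tie-Breaking Problem

**Problem 1 (Fitness-for-use [19]).** Find the feasible covariance $\Sigma^*=\Sigma^*(c)$ that is minimal under $\preceq_R$.

The *first stage* minimizes $\max_i p_i$ over feasible $\Sigma$. An instance *has a tie* if the first stage has more than one minimizer.

Let $\operatorname{sm}_t(a)=\frac1t\log\sum_i e^{ta_i}$.

**Problem 2 (Soft max relaxation [19, Problem 4]).** Given $t=(t_1,t_2)$, let $\Sigma_t\succ0$ minimize
$$\operatorname{sm}_{t_1}\big((p_i(\Sigma))_i\big)+\operatorname{sm}_{t_2}\big((q_j(\Sigma)/c_j)_j\big),$$
and output $\Sigma_t/\gamma$, where $\gamma=\max_j q_j(\Sigma_t)/c_j$.

The display in [19] omits the exponential from the second term, but the text and gradient formulas there include it. Their algorithm, SM-II, solves Problem 2 for increasing values of $t_1=t_2$.

We ask whether these outputs converge to $\Sigma^*$, and whether any polynomial-time algorithm gets close to $\Sigma^*$. Distances are measured entrywise. Inputs are rational, and time is counted in bit operations.

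## 4 Related Work

The matrix mechanism [15] optimizes total error. Its per-query counterpart, the first stage above, is a weighted $\gamma_2$ factorization problem and can be approximated by semidefinite programming [6]. Recent work scales such optimization to large structured workloads [11, 13, 20]. The guarantees in these papers concern error and overall privacy cost. The certificate we attach to a single layer is the usual dual optimality condition for $\gamma_2$ [14], and applying such conditions repeatedly is in the spirit of facial reduction [4].

The closest work on convergence is by Abernethy, Schapire and Syed [1]. They show that minimizers of a single exponential loss converge to the lexicographic optimum on *stable* sets. Polytopes are stable, but compact convex sets need not be. Our set of profiles is not polyhedral, and our relaxation smooths the constraints as well as the objective.

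Hartman et al. [10] and Henzinger et al. [12] compute approximate lexicographic optima, meaning solutions that cannot be improved by much in the ordering. Such solutions can be far from the true optimum [1]. Theorem 5 bounds the distance to the true optimum. It is a smoothed guarantee in the sense of [16]. Tang and Lim [17] recently gave one for exact feasibility of a single semidefinite program whose constraint matrices are perturbed. We perturb only the targets and keep the queries fixed.

Tarasov and Vyalyi [18] reduced arithmetic circuit comparison to exact semidefinite feasibility. Etessami and Yannakakis [7] proved that getting near an exact Nash equilibrium is PosSLP-hard. We borrow their plan of simulating a circuit with small numbers and then amplifying the result by repeated square roots. Here the amplification comes from the tie-breaking rule itself.

## 5 Theoretical Analysis

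### 5.1 Analytical Case Study

Take $W=B=I_2$ and $c=(1,C)$ with $C>1$. Then $\alpha=1$, and the first-stage minimizers are $\operatorname{diag}(1,z)$ for $1\le z\le C$. Ties therefore persist on open sets of targets. The most private choice is $z=C$, with profile $(1,1/C)$.

By Theorem 2 below, the relaxation with $t_1=t_2$ instead balances the cost $1/z$ against the variance ratio $z/C$. It converges to $z=\sqrt C$. The second query is answered more accurately than requested, and the second cell pays $\sqrt C$ times more than necessary.

### 5.2 Properties of the Solution

A *splitting* is a choice of coordinates together with a decomposition $\mathbb R^k=\mathbb R^{k'}\oplus\mathbb R^{k''}$, where $k'=0$ is allowed. Write $b_i=(b_i',b_i'')$ and $v_j=(v_j',v_j'')$. A cell or query is *settled* if its second component is zero, and *live* otherwise.

Fixing the first block $A$ of a covariance $A\oplus R$ leaves a *residual instance* for $R$. It consists of the live vectors $b_i''$ and $v_j''$, with offsets $o_i+b_i'^TA^{-1}b_i'$ and targets $c_j-v_j'^TAv_j'$.

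With several blocks, write $b_{i,s}$ and $v_{j,s}$ for the components in block $s$. The *depth* of a vector is the last block in which it is nonzero.

**Definition 2 (Layered covariance).** $\Sigma$ is *layered* if $\Sigma=S_1\oplus\dots\oplus S_r$ in some coordinates, and there are levels $\alpha_1\ge\dots\ge\alpha_r$ and weights $\lambda_i,\mu_j\ge0$ such that:

- **(L1)** Each cell of depth $s$ has $p_i(\Sigma)\le\alpha_s$, with equality if $\lambda_i>0$.
- **(L2)** Each query has $q_j(\Sigma)\le c_j$, with equality if $\mu_j>0$.
- **(L3)** For each $s$, with sums over the cells and queries of depth $s$,
$$S_s^{-1}\Big(\sum_i\lambda_i b_{i,s}b_{i,s}^T\Big)S_s^{-1}=\sum_j\mu_j v_{j,s}v_{j,s}^T\succ0 .$$

**Theorem 1.** *For any offsets and any feasible $\Sigma$, the following are equivalent. Exactly one feasible $\Sigma$ satisfies them.*

*(a) $\Sigma$ is minimal under $\preceq_R$.*

*(b) Whenever $\Sigma=A\oplus R$ in a splitting with $k''\ge1$, the block $R$ solves the first stage of the residual instance.*

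*(c) $\Sigma$ is layered.*

Uniqueness without offsets is due to [19]. Condition (b) is useful because the second block of any covariance can be replaced without harming anything settled. Indeed, $(\Sigma^{-1})_{11}\succeq(\Sigma_{11})^{-1}$, so for all $\Sigma,R\succ0$,
$$q_j(\Sigma_{11}\oplus R)=q_j(\Sigma),\qquad p_i(\Sigma_{11}\oplus R)\le p_i(\Sigma)\qquad\text{for settled }j\text{ and }i. \tag{1}$$

**Corollary 1.** *$\Sigma^*(c)$ is continuous in $c$.*

### 5.3 The Limit of the Soft Max

**Theorem 2.** *Let $t_1,t_2\to\infty$ along any sequence.*

1. *If $t_2/t_1\to\infty$, the outputs of Problem 2 converge to $\Sigma^*$.*
2. *If the instance has a tie and the outputs converge to $\Sigma^*$, then $t_2/t_1\to\infty$.*
3. *If $t_2/t_1\to\theta\in(0,\infty)$, the outputs converge to the unique $\Sigma\succ0$ that lexicographically minimizes the decreasing rearrangement of*
$$y(\Sigma)=\Big(\big(p_i(\Sigma)/\alpha-1\big)_i,\ \big(\theta\,(q_j(\Sigma)/c_j-1)\big)_j\Big).$$

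The published schedule thus shares the available slack between privacy and accuracy, whereas Problem 1 gives all of it to privacy. The schedule $t_2=t_1^2$ corrects the limit. Both schedules meet the targets and attain $\alpha$ in the limit, so the experimental comparisons of [19] are unaffected.

### 5.4 Hardness

**Theorem 3.** *Given a PosSLP instance and a rational $\varepsilon\in(0,1/2)$ in binary, one can construct in polynomial time a workload with entries in $\{0,1\}$, rational targets, and a cell $i$ with the following properties. Each query counts at most 48 cells, $\alpha=1$, and*
$$p_i(\Sigma^*)\ge1-\varepsilon\ \text{ on yes-instances},\qquad p_i(\Sigma^*)\le\varepsilon\ \text{ on no-instances}.$$

The cost always lies in $[0,1]$, so the gap covers essentially its whole range. An extra independent count of cell $i$ is free exactly when its variance is at least $1/(1-p_i)$. The best accuracy of this free query is therefore also hard to approximate, even within an exponential factor.

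The same construction has an unconditional consequence.

**Corollary 2.** *For each $\ell\ge1$ there are a counting workload with $O(\ell)$ cells and queries, and two target vectors that agree to relative error $2^{-2^\ell}$, with the following property. Both have $\alpha=1$, and some cell costs at least $0.99$ in one solution and at most $0.01$ in the other.*

## 6 Algorithms

### 6.1 Computing One Layer at a Time

An objective error of $\zeta$ can move a layer by about $\sqrt\zeta$. Losing a square root at each of $k$ layers would require exponentially many digits.

We avoid this loss by fixing the *weights* of the queries in a layer and letting their targets move slightly. With the weights fixed, the layer is a Lipschitz function of the earlier layers. In the algorithm, $\rho>0$ is a small parameter chosen in Appendix B.

**Algorithm 1.** For $s=1,2,\dots$, until no dimensions remain:

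1. Form the residual instance for $S_1\oplus\dots\oplus S_{s-1}$ and the targets $(1+\rho)^{2s-2}c$. Solve its first stage approximately, and find approximate Lagrange multipliers $\lambda,\mu$.
2. Find a wide gap among the magnitudes of the multipliers. Set those below the gap to zero, and rescale the rest so that $\sum_i\lambda_i=1$.
3. Let $U$ and $V$ be the spans of the cells and of the queries with positive multipliers. Split the residual space as $U\oplus V^\perp$.
4. Set $S_s=X^{-1}$, where $X\succ0$ minimizes
$$\Phi(X)=\max_{i\text{ settled}}\big(o_i+b_i'^TXb_i'\big)+\sum_j\mu_j\,v_j'^TX^{-1}v_j'. \tag{2}$$

Return $\bigoplus_sS_s$ in the original coordinates.

**Theorem 4.** *Given $B,L,c$ and $\varepsilon\in(0,1)$, Algorithm 1 can be implemented in time polynomial in the input length and $\log(1/\varepsilon)$. Its output is within $\varepsilon$ of $\Sigma^*(\tilde c)$ for some real $\tilde c>0$ with $\|\tilde c-c\|_\infty\le\varepsilon$.*

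### 6.2 Reaching the True Solution

By Corollary 2, $\Sigma^*(\tilde c)$ can be far from $\Sigma^*(c)$. For every workload, however, this is rare.

**Theorem 5.** *Let $B,L,c$ and $\omega,\delta\in(0,1)$ be rational, with total length $n$, and let $c'$ be uniform on $c+[0,\omega]^m$. There is a deterministic algorithm that reads $\operatorname{poly}(n)$ digits of $c'$ and runs in time $\operatorname{poly}(n)$. With probability at least $1-\delta$, its output is within $\delta$ of $\Sigma^*(c')$.*

Both $\omega$ and $\delta$ may be exponentially small. It is thus enough to randomize digits of the targets far beyond any that matter to a user. A final rescaling, as in Problem 2, makes the output exactly feasible.

## 7 Conclusions and Future Work

The most private fit-for-use mechanism is the limit of the soft max relaxation once its schedule is corrected. It can be computed in polynomial time for most targets, and it is PosSLP-hard to approximate in the worst case.

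Two questions remain. We do not know whether a PosSLP oracle suffices for all targets. Also, Algorithm 1 uses the ellipsoid method at high precision and Theorem 2 gives no rate, so a practical solver with the guarantee of Theorem 5 is still missing.

## A Proofs from Section 5

We use two elementary facts.

**Fact 1.** Upper bounds on all $p_i$ and $q_j$ confine $\Sigma$ to a compact set of positive definite matrices, because both families of vectors span. In particular, a feasible $\Sigma$ that is minimal under $\preceq_R$ exists.

**Fact 2.** The sorted lexicographic comparison of two vectors is decided by the largest value whose multiplicities differ. Deleting an entry on which the vectors agree therefore does not affect it. Also, lowering an entry never makes a vector larger in this order.

### A.1 Layers

**Lemma 1.** *Let $\Sigma=\bigoplus_sS_s$ satisfy (L3), and let $\Sigma'=S_1\oplus\dots\oplus S_{s-1}\oplus R$. Suppose that $p_i(\Sigma')\le p_i(\Sigma)$ and $q_j(\Sigma')\le q_j(\Sigma)$ for all cells and queries of depth $s$ with positive weight. Then $R=S_s\oplus R'$ for some $R'$.*

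*Proof.* Change coordinates in block $s$ so that $S_s=I$. The two sums in (L3) then equal one matrix $G\succ0$. Summing the hypotheses with their weights gives
$$\operatorname{tr}(GR_{11})\le\operatorname{tr}G,\qquad \operatorname{tr}\big(G(R^{-1})_{11}\big)\le\operatorname{tr}G .$$
Adding these,
$$\operatorname{tr}\big(G(R_{11}+R_{11}^{-1}-2I)\big)+\operatorname{tr}\big(G((R^{-1})_{11}-R_{11}^{-1})\big)\le0 .$$
Both matrices multiplying $G$ are positive semidefinite, so both vanish. The first gives $R_{11}=I$. The second gives $R_{12}=0$, since $(R^{-1})_{11}=(R_{11}-R_{12}R_{22}^{-1}R_{21})^{-1}$. ∎

**Proof of Theorem 1.**

*(a) implies (b).* A better residual block would lower the largest live cost and leave the settled costs unchanged. By Fact 2, this contradicts (a).

*(b) implies (c).* Suppose $s-1$ layers have been constructed, with $\Sigma=S_1\oplus\dots\oplus S_{s-1}\oplus R$. Let $\alpha_s$ be the largest live cost.

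By (b), $R$ solves a convex program, and $R/2$ shows that Slater's condition holds. Hence there are multipliers $\lambda\ge0$ summing to 1 on the live cells of cost $\alpha_s$, and $\mu\ge0$ on the tight live queries, such that
$$R^{-1}\Big(\sum_i\lambda_ib_i''b_i''^T\Big)R^{-1}=\sum_j\mu_jv_j''v_j''^T. \tag{3}$$
Change the residual coordinates so that $R=I$. The two sums are now the same nonzero matrix. Rotate so that its range is spanned by the leading coordinates, and take those coordinates as block $s$.

Every residual vector with positive weight is nonzero and lies in this range, so the corresponding cell or query has depth $s$. This gives (L1)–(L3) for layer $s$, and we continue with the remaining coordinates. The levels do not increase, because the set of live cells shrinks.

*(c) implies (a) and uniqueness.* Let $\Sigma$ be layered, and let $\Sigma'\preceq_R\Sigma$ be feasible. Suppose inductively that $\Sigma'=S_1\oplus\dots\oplus S_{s-1}\oplus R$. Cells of depth less than $s$ have equal costs under the two matrices, so we delete them. The remaining costs are at most $\alpha_s$ under $\Sigma$, and hence also under $\Sigma'$. By (L1) and (L2), Lemma 1 applies and extends the agreement to layer $s$. Thus $\Sigma'=\Sigma$. ∎

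**Proof of Corollary 1.** Let $c^{(t)}\to c>0$. The first-stage values are bounded, so by Fact 1 the matrices $\Sigma^{(t)}=\Sigma^*(c^{(t)})$ stay in a compact set. Any limit point $\bar\Sigma$ is feasible for $c$.

Suppose (b) fails for $\bar\Sigma=A\oplus R$. Shrinking a better residual block slightly gives an $R'$ with a smaller largest live cost and with slack in every live query. Far along the subsequence, (1) and Fact 2 show that $\Sigma^{(t)}_{11}\oplus R'$ is feasible for $c^{(t)}$ and strictly better than $\Sigma^{(t)}$. This is impossible, so $\bar\Sigma=\Sigma^*(c)$. ∎

### A.2 Proof of Theorem 2

Replacing $c,\Sigma,t$ by $\alpha c,\sqrt\alpha\,\Sigma,\sqrt\alpha\,t$ only rescales the objective and the output. We may therefore assume $\alpha=1$.

Every $\Sigma$ then has $(\max_ip_i)(\max_jq_j/c_j)\ge1$, while the objective at $\Sigma^*$ is at most $2+o(1)$. Both maxima therefore tend to 1 at $\Sigma_t$. So $\gamma\to1$, the $\Sigma_t$ stay in a compact set, and their limit points are feasible.

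Let $a_t$ and $a_t'$ be the values of the two soft maxes at $\Sigma_t$. Both tend to 1. The convex function
$$\Psi_t(\Sigma)=\frac1{t_1}\sum_ie^{t_1(p_i(\Sigma)-a_t)}+\frac1{t_2}\sum_je^{t_2(q_j(\Sigma)/c_j-a_t')}$$
has the same gradient at $\Sigma_t$ as the objective. Hence $\Sigma_t$ minimizes $\Psi_t$.

Pass to a subsequence with $\Sigma_t\to\bar\Sigma$, and consider any splitting with $\bar\Sigma=A\oplus R$ and $k''\ge1$. For $R'\succ0$ put
$$P(R')=\max_{i\text{ live}}p_i(A\oplus R')-1,\qquad Q(R')=\max_{j\text{ live}}q_j(A\oplus R')/c_j-1 .$$
By (1), replacing $\Sigma_t$ with $(\Sigma_t)_{11}\oplus R'$ increases no settled term of $\Psi_t$. It therefore cannot decrease the sum of the live terms, which gives
$$\frac{e^{t_1(P(R)+o(1))}}{t_1}+\frac{e^{t_2(Q(R)+o(1))}}{t_2}\ \le\ \frac{d\,e^{t_1(P(R')+o(1))}}{t_1}+\frac{m\,e^{t_2(Q(R')+o(1))}}{t_2}. \tag{4}$$

*Part 1.* If $R$ does not solve the residual first stage, some $R'$ has $P(R')<P(R)$ and $Q(R')<0$. Since $t_2/t_1\to\infty$, both terms on the right of (4) are then negligible compared with the first term on the left, a contradiction. So $\bar\Sigma$ satisfies Theorem 1(b) and equals $\Sigma^*$.

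*Part 2.* Take a layering of $\Sigma^*$. If every level were 1, repeated use of Lemma 1 would show that $\Sigma^*$ is the only first-stage minimizer. Since there is a tie, $\alpha_r<1$.

Use the splitting whose second block is the last layer. Consider the curve $D_h\Sigma_tD_h$, where $D_h=I\oplus e^hI$. Settled costs and variances are constant along it. As $\Sigma_t\to\Sigma^*$, the derivatives at $h=0$ of the live costs and variances tend to
$$-2b_i''^TS_r^{-1}b_i''<0\qquad\text{and}\qquad 2v_j''^TS_rv_j''>0 .$$
The derivative of $\Psi_t$ vanishes, so the sums
$$\sum_{i\text{ live}}e^{t_1(p_i(\Sigma_t)-a_t)}\qquad\text{and}\qquad\sum_{j\text{ live}}e^{t_2(q_j(\Sigma_t)/c_j-a_t')}$$
are within a constant factor of each other. The logarithm of the first is $-t_1(1-\alpha_r+o(1))$. The logarithm of the second is $o(t_2)$, because some query of depth $r$ is tight at $\Sigma^*$. Thus $t_1=o(t_2)$.

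*Part 3.* Take logarithms in (4) and divide by $t_1$. In the limit, $R$ minimizes $\max\{P,\theta Q\}$, which is the largest live entry of $y$. The optimality condition gives weights satisfying (3), not all zero, supported on the largest live entries of $y$.

The construction in "(b) implies (c)" now splits $\bar\Sigma$ into blocks satisfying (L3). Each positively weighted entry of depth $s$ is largest among the entries of $y(\bar\Sigma)$ of depth at least $s$.

Suppose the sorted $y(\Sigma')$ is lexicographically at most the sorted $y(\bar\Sigma)$, and that $\Sigma'$ has the first $s-1$ blocks of $\bar\Sigma$ as direct summands. Deleting the entries of depth less than $s$ shows that the hypotheses of Lemma 1 hold. By induction, $\Sigma'=\bar\Sigma$. Every limit point is therefore the unique lexicographic minimizer. ∎

### A.3 Proof of Theorem 3 and Corollary 2

**Step 1: scalar programs.** Consider positive variables $z_1,\dots,z_k$ with *budgets* $\sum_{a\in Q}z_a\le\gamma$ and *costs* $h+\sum_{a\in P}1/z_a$, where $|P|,|Q|\le3$. Assume that each variable occurs in some budget and some cost.

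For each budget, create the queries $\sum_{a\in Q}\pm e_a$, with all choices of signs and target $\gamma$. For each cost, create the cells $\sum_{a\in P}\pm e_a$, with all choices of signs and offset $h$.

Negating a coordinate permutes these cells and queries. By uniqueness, $\Sigma^*$ is invariant under all such negations, so it is diagonal. At $\operatorname{diag}(z)$, the variances and cell costs are exactly the scalar expressions above.

**Step 2: gates.** We build the program from a sequence of gates. Each gate reads distinct earlier variables $a_1,a_2,\dots$, introduces new variables with *intended values*, and has its own offset $h$.

- A *linear gate* has at most two inputs, budget $u+\sum a_\nu\le\gamma$, and cost $h+1/u$. The intended value is $u=\gamma-\sum a_\nu$.

- A *harmonic gate* has budget $u+u'\le2$ and the two costs
$$h+\frac1u+\frac1{u'},\qquad h+\frac1{a_1}+\frac1{a_2}+\frac1{u'} .$$
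We require $\bar u:=a_1a_2/(a_1+a_2)\le1$. The intended values are $(u,u')=(\bar u,2-\bar u)$.

- A *priority gate* has inputs with intended values $a_1=1-x$, $a_2=1+x$ and $a_3=1+\tau$, where $\tau>0$ and $2\tau^2\le|x|\le1/2$. Its budgets are
$$u+u'\le2,\qquad w+w'\le2,\qquad u+w+a_3\le3,$$
and its costs are
$$h+\frac1{a_1}+\frac1u+\frac1{u'},\qquad h+\frac1{a_2}+\frac1w+\frac1{w'} .$$
The intended $(u,u',w,w')$ is $(1,1,1-\tau,1+\tau)$ if $x>0$, and $(1-\tau,1+\tau,1,1)$ if $x<0$. Thus $u-w=\tau\operatorname{sgn}x$.

*Claim.* Suppose the intended values are positive and that, at these values, every cost of a gate exceeds every cost of all later gates. Then the intended values form the diagonal of $\Sigma^*$.

The intended values are feasible, so $\Sigma^*$ is at least as good under $\preceq_R$. Assume the two agree on all earlier gates, and delete the cells of those gates. By Fact 2, every remaining cost at $\Sigma^*$ is at most the largest intended cost of the current gate.

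For a linear gate, this bound and the budget force the intended $u$.

For a harmonic gate, the two intended costs are equal. The bound on the second gives $u'\ge2-\bar u\ge1$. The first cost is at least $h+1/(2-u')+1/u'$, which is strictly increasing on $[1,2)$. Hence $u'=2-\bar u$, and then $u=\bar u$.

For a priority gate, assume by symmetry that $x>0$. Since $\tau\le1/2$, the first intended cost exceeds the second by
$$\frac{2x}{1-x^2}-\frac{2\tau^2}{1-\tau^2}\ \ge\ 4\tau^2-\frac83\tau^2>0 .$$
So $1/u+1/u'\le2$, which with $u+u'\le2$ forces $u=u'=1$. Deleting the cells of the first cost as well gives $1/w+1/w'\le2/(1-\tau^2)$. The budgets give $w\le1-\tau$ and $w'\le2-w$. Together these force $(w,w')=(1-\tau,1+\tau)$. This proves the claim.

**Step 3: arithmetic and amplification.** A variable with intended value $1+x$ *carries the signal* $x$. Linear gates produce constants, negations and negated sums of signals, and hence also copies and sums.

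A harmonic gate with inputs $1\pm x$ gives $u=(1-x^2)/2$, so $3/2-u$ carries $x^2/2$. Products follow from $xy=(x+y)^2/2-x^2/2-y^2/2$. We always supply the inputs of harmonic and priority gates as fresh outputs of linear gates.

Replace the output $Z$ of the straight-line program by $2Z-1$. The new output is nonzero, and it is positive exactly on yes-instances. Let the new program have $\ell$ instructions.

Represent each of its integers as a ratio $x/y$ of signals, starting from $x=y=1/16$ for the constant 1. Use $(xx',yy')$ for a product and $(xy'\pm x'y,\ yy')$ for a sum or difference. By induction, $|x|\le1/16$ and $16^{-2^s}\le y\le1/16$ at instruction $s$. The final numerator $x$ has the sign of the output and satisfies $|x|\ge16^{-2^\ell}$.

Next compute the signals $\tau_0=1/16$ and $\tau_{s+1}=2\tau_s^2$. Then
$$\tau_{\ell+1}=\tfrac12\,64^{-2^\ell}\le|x| .$$
Apply priority gates with $\tau=\tau_\ell,\tau_{\ell-1},\dots,\tau_0$, feeding the signal $u-w$ from each into the next. The result is a variable $a=1+(\operatorname{sgn}x)/16$.

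Let $G$ be the number of gates so far. All signals have magnitude at most $1/2$, so all variables are at least $3/8$. Each cost therefore lies in $(h,h+8]$. Put $N=\lceil9G/\varepsilon\rceil$, and give gate $g$ the offset $N+1+8(G-g)$.

Add a last linear gate with offset 1 and budget $u+a\le17/16+1/N$. Its intended cost is $N+1$ if $x>0$, and less than 9 if $x<0$. The claim applies, and all costs are at most $\Gamma:=N+1+8G$.

Each variable occurs in at most two costs, and each cost creates at most eight cells. The integer workload $W_{ji}=v_j^Tb_i$ therefore has $\sum_i|W_{ji}|\le3\cdot2\cdot8=48$.

**Step 4: counting queries without offsets.** Let $n_i=\sum_j|W_{ji}|\ge1$. For each pair $(j,i)$, add $|W_{ji}|$ gadgets. Each gadget has two new coordinates, in which:

- two new cells have vectors $(1,1)$ and $(1,-1)$;
- two new queries have vectors $(1,0)$ and $(\frac12,\frac12)$;
- the old cell $i$ has component $(0,2)$;
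- the old query $j$ has component $(\frac12,-\frac12\operatorname{sgn}W_{ji})$.

All unspecified components are zero.

The first new query counts the two new cells. The second counts the first new cell and cell $i$. The old query $j$ counts exactly one new cell from each of its gadgets, and its entry at cell $i$ becomes $W_{ji}-|W_{ji}|\operatorname{sgn}W_{ji}=0$. The new workload thus has entries in $\{0,1\}$, with at most 48 ones in each row.

For a gadget at $(j,i)$, define
$$\sigma_2=4n_i/o_i,\qquad \sigma_1=(\Gamma-1/\sigma_2)^{-1}.$$
Since $0<o_i\le\Gamma$, we have $0<\sigma_1<\sigma_2$. Give the two new queries the targets $\sigma_1$ and $(\sigma_1+\sigma_2)/4$, and increase $c_j$ by $(\sigma_1+\sigma_2)/4$. When this has been done for every gadget, set all offsets to zero.

With covariance $\operatorname{diag}(\sigma_1,\sigma_2)$ on a gadget, its two queries are tight and its two cells cost $\Gamma$. Give the cells weights $(1\pm\sigma_1/\sigma_2)/2$, and give the queries weights $\sigma_1^{-2}-\sigma_2^{-2}$ and $4\sigma_2^{-2}$. Both sides of (L3) then equal
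$$\begin{pmatrix}\sigma_1^{-2}&\sigma_2^{-2}\\ \sigma_2^{-2}&\sigma_2^{-2}\end{pmatrix}\succ0 .$$

The gadgets contribute $n_i\cdot4/\sigma_2=o_i$ to the cost of cell $i$, so their residual instance is the instance of Step 3. Placing them as layers of level $\Gamma$ before the layers of its solution gives a layered covariance. By Theorem 1, this is the new $\Sigma^*$.

Finally, multiply all targets by $\Gamma$, which divides all costs by $\Gamma$. Now $\alpha=1$. A cell of the last gate costs $(N+1)/\Gamma\ge1-\varepsilon$ on yes-instances, and at most $9/\Gamma\le\varepsilon$ on no-instances. This proves Theorem 3.

For Corollary 2, take $\varepsilon=0.01$ and replace the straight-line program by one constant gate carrying $x=\pm\tau_{\ell+1}$. There are $O(\ell)$ gates and gadgets. The two instances differ only in the targets of that gate, by a relative amount of at most $4\tau_{\ell+1}\le2^{-2^\ell}$. ∎

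## B Proofs from Section 6

### B.1 Proof of Theorem 4

Let $n$ be the length of $B,L,c$. We write $x\lesssim y$ for $x\le2^{\operatorname{poly}(n)}y$, where the polynomial does not depend on the stage or on the accuracy parameters. Norms are Euclidean or Frobenius. We use the ellipsoid method to minimize a convex Lipschitz function over a convex body with known inner and outer balls, in time polynomial in the size of these data and the number of digits requested [8].

The coordinates stay short. Let $U_s$ and $V_s$ be the spans of the original cell and query vectors selected in the first $s$ stages. Block $s$ is the subspace $U_s\cap V_{s-1}^\perp$, and the residual space is $V_s^\perp$. Each is determined by at most two sets of input vectors. Gaussian elimination on those vectors gives bases of length $\operatorname{poly}(n)$, uniformly in $s$.

Consequently, matrices formed from residual vectors or their outer products have all nonzero singular values between $2^{-\operatorname{poly}(n)}$ and $2^{\operatorname{poly}(n)}$. Call a positive definite matrix *moderate* if its eigenvalues lie in such a range. A residual covariance whose costs and variances are $\lesssim1$ is moderate. On moderate matrices, the first two derivatives of $p_i$ and $q_j$ are $\lesssim1$.

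For $0<\eta<1$, put
$$K=\lceil2^{\pi(n)}/\eta^2\rceil,\qquad \xi=K^{-(m+d+2)},$$
where $\pi$ is a fixed polynomial large enough to dominate the implicit factors below.

**Lemma 2.** *Consider a residual instance with real offsets $o$, real targets $c\lesssim1$, and first-stage value $\beta\lesssim1$. Suppose $o$ and $c$ are given to within $\zeta\le\xi^3$. In time $\operatorname{poly}(n,\log(1/\zeta))$ one can find a splitting $U\oplus V^\perp$ with $U\ne0$, weights $\mu\ge0$ on the settled queries, and a $(\zeta/\xi)$-approximation of a real matrix $S\succ0$ such that:*

*(i) $S$ satisfies (L3), with $\mu$ and with some weights on the settled cells of largest cost.*

*(ii) For some $R$, the matrix $S\oplus R$ has all costs at most $\beta+\eta$ and all variances at most $c_j+\eta$.*

*(iii) The largest settled cost is at least $\beta-\eta$, and $q_j\ge c_j-\eta$ whenever $\mu_j>0$.*

*Proof.* **Step 1: approximate multipliers.** An optimal covariance is moderate, so $c_j\gtrsim1$. For small $h>0$, scaling a moderate matrix by $1-h$ lowers its variances by $\gtrsim h$ and raises its costs by $\lesssim h$. The errors in the data therefore change the optimal value by $\lesssim\zeta$. The ellipsoid method, followed by a slight shrinking, gives a feasible rational $\Sigma_0$ whose largest cost is $\beta_0\le\beta+\xi^2$. Put $X_0=\Sigma_0^{-1}$.

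For weights $\lambda,\mu\ge0$, write $\Lambda=\sum_i\lambda_ib_ib_i^T$, $M=\sum_j\mu_jv_jv_j^T$, and
$$E=\sum_i\lambda_i(\beta_0-p_i(\Sigma_0))+\sum_j\mu_j(c_j-q_j(\Sigma_0)).$$
Every term of $E$ is nonnegative. We claim that the exact Lagrange multipliers satisfy
$$\sum_i\lambda_i=1,\qquad\mu_j\lesssim1,\qquad E\lesssim\xi,\qquad\|X_0\Lambda X_0-M\|\lesssim\xi. \tag{5}$$

Multiplying (3) by the optimal covariance and taking traces gives $\sum_j\mu_jc_j\le\beta$, so $\mu_j\lesssim1$. The Lagrangian $\sum_i\lambda_ip_i+\sum_j\mu_j(q_j-c_j)$ has minimum $\beta$, and its value at $\Sigma_0$ is $\beta_0-E$. Hence $E\le\xi^2$. A step of length $\xi$ against its gradient lowers it by at most $\xi^2$, so by Taylor's theorem the gradient $M-X_0\Lambda X_0$ has norm $\lesssim\xi$.

Read entrywise, (5) is a linear system in $\lambda,\mu$ whose tolerances absorb the errors in the data. Linear programming therefore finds rational weights satisfying (5).

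**Step 2: the splitting.** There are at most $m+d$ weights. For some $\kappa\in\{K^{-1},\dots,K^{-(m+d+1)}\}$, none of them lies in $[\kappa/K,\kappa)$. Set the weights below $\kappa$ to zero, and divide the rest by the remaining value of $\sum_i\lambda_i$, which lies in $[1/2,1]$. Since $\xi\le\kappa/K$, we now have
$$E\lesssim\kappa/K,\qquad\|X_0\Lambda X_0-M\|\lesssim\kappa/K. \tag{6}$$

Let $U$ and $V$ be the ranges of $\Lambda$ and $M$. The nonzero eigenvalues of $\Lambda$, $X_0\Lambda X_0$ and $M$ are $\gtrsim\kappa$. By (6) and Weyl's inequality, $\dim U=\dim V$.

For $y\in V^\perp$, (6) gives $\|\Lambda X_0y\|\lesssim\kappa\|y\|/K$. Therefore
$$|u^TX_0y|\lesssim\|u\|\|y\|/K\qquad(u\in U,\ y\in V^\perp).$$
Since $X_0$ is moderate, taking $u=y$ shows that $U\cap V^\perp=0$. So $U\oplus V^\perp$ is a splitting.

In these coordinates, let $X_{11},X_{12},X_{22}$ be the blocks of $X_0$. Then $\|X_{12}\|\lesssim1/K$. All positively weighted vectors are settled, so $\Lambda=\Lambda'\oplus0$ and $M=M'\oplus0$, and the eigenvalues of $M'$ are $\gtrsim\kappa$. The top left block of (6) yields
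$$\|\Lambda'-X_{11}^{-1}M'X_{11}^{-1}\|\lesssim\kappa/K. \tag{7}$$

**Step 3: the layer.** The second term of (2) is $f(X)=\operatorname{tr}(M'X^{-1})$. On moderate matrices, its Hessian has eigenvalues $\gtrsim\kappa$ and $\lesssim1$. Bound the maximum in (2) from below by its $\lambda$-average. By (6) and (7), there is an $H\lesssim1$ such that
$$\Phi(X_{11}+Z)-\Phi(X_{11})\ \ge\ \kappa\Big(\frac{\|Z\|^2}{H}-\frac{H(1+\|Z\|)}{K}\Big)\qquad\text{for }\|Z\|\le1/H .$$
The right side is positive when $\|Z\|=2H/\sqrt K$. By strict convexity, $\Phi$ has a unique minimizer $X$, and it lies within this distance of $X_{11}$. The same argument applies if the offsets are moved by at most $\xi$.

Put $S=X^{-1}$. The optimality condition for $\Phi$ expresses $SM'S$ as a convex combination of the matrices $b_i'b_i'^T$ of the settled cells of largest cost. This is (i).

The matrix $S\oplus X_{22}^{-1}$ is within $\lesssim K^{-1/2}$ of $\Sigma_0$, which gives (ii). By (6), each positively weighted cell and query has slack $\lesssim1/K$ at $\Sigma_0$, which gives (iii).

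**Step 4: dependence on the offsets.** We use an active-set argument in the style of [9]. Take offset vectors $o^1,o^2$ within $\xi$ of $o$, and suppose that their minimizers $X^1,X^2$ have the same set $I$ of maximizing cells in (2). Then $\Delta=X^1-X^2$, together with some scalar $h$, solves the linear system
$$b_i'^TZb_i'+h=o_i^2-o_i^1\qquad(i\in I).$$
The coefficients have length $\operatorname{poly}(n)$, so the system also has a solution with $\|Z\|\lesssim\|o^1-o^2\|$.

By optimality, $\nabla f(X^1)-\nabla f(X^2)$ is a combination of the $b_i'b_i'^T$, $i\in I$, with coefficients summing to zero. It therefore has the same inner product with $\Delta$ as with $Z$, and
$$\kappa\|\Delta\|^2\lesssim\langle\nabla f(X^1)-\nabla f(X^2),Z\rangle\lesssim\|\Delta\|\,\|o^1-o^2\| .$$

Along a segment of offsets, the minimizer is continuous by strong convexity. It is also semialgebraic, so the segment divides into finitely many intervals and points on which $I$ is constant. Summing over these pieces shows that $X$, and hence $S$, is Lipschitz in the offsets with constant $\lesssim1/\kappa\le1/(K\xi)$.

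Finally, minimize (2) with the given rational offsets by the ellipsoid method. Strong convexity converts objective error into distance, so this determines $S$ to within $\zeta/\xi$. ∎

**Proof of Theorem 4.** Choose $\rho=\varepsilon2^{-\operatorname{poly}(n)}$ so that $(1+\rho)^{2k}c_j\le c_j+\varepsilon$ for all $j$. Then choose $\eta=\rho2^{-\operatorname{poly}(n)}$ small enough for the estimates below. In particular, $\eta\le\min(\varepsilon,\rho\min_jc_j)$.

Let $S_1,S_2,\dots$ be the *exact* matrices of Lemma 2, with each residual instance defined by the exact earlier matrices. Let $\alpha_s$ be the largest cost of a cell of depth $s$. We maintain the following invariant before stage $s$:

> Some completion $S_1\oplus\dots\oplus S_{s-1}\oplus R$ has $q_j\le(1+\rho)^{2s-2}c_j$ for all $j$ and, if $s>1$, has all live costs at most $\alpha_{s-1}-\eta$.

At stage 1 we have $\beta=\alpha\lesssim1$ and $\alpha_1\le\alpha+\eta$. At later stages the invariant gives $\beta\le\alpha_{s-1}-\eta$, so (ii) gives $\alpha_s\le\alpha_{s-1}$. Thus $\beta\le\alpha$ at every stage, and Lemma 2 applies with uniform constants.

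By (ii) and (iii), stage $s$ leaves a completion with variances at most $(1+\rho)^{2s-1}c_j$ and live costs at most $\alpha_s+2\eta$. Its residual block is moderate. Multiplying that block by $1+\rho$ lowers each live cost by an amount $\gtrsim\rho$, which exceeds $3\eta$ by our choice of $\eta$. This restores the invariant.

After at most $k$ stages we obtain $\Sigma=\bigoplus_sS_s$. Define
$$\tilde c_j=q_j(\Sigma)\ \text{ if }\mu_j>0,\qquad \tilde c_j=\max\{c_j,q_j(\Sigma)\}\ \text{ otherwise}.$$
The invariant and (iii) give $\|\tilde c-c\|_\infty\le\varepsilon$. By (i), $\Sigma$ is layered for $\tilde c$, so Theorem 1 gives $\Sigma=\Sigma^*(\tilde c)$.

It remains to track the exact matrices numerically. If the data of a stage are known to within $\zeta$, its layer is known to within $\zeta/\xi$. The data of the next stage are then known to within $\zeta/\xi^2$. Starting from $\zeta=\xi^{2k+3}$ keeps every stage within the hypothesis of Lemma 2 and makes the final error less than $\varepsilon$. This requires $\operatorname{poly}(n,\log(1/\varepsilon))$ digits. ∎

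### B.2 Proof of Theorem 5

Round $c'$ up to within $\varepsilon\le\delta/2$, and apply Theorem 4 with accuracy $\varepsilon$. The output is within $\delta/2$ of $\Sigma^*(\tilde c)$ for some $\tilde c$ with $\|\tilde c-c'\|_\infty\le2\varepsilon$. Call $c'$ *bad* if some entry of $\Sigma^*$ differs by more than $\delta/2$ between $c'$ and a positive vector in this neighborhood. It suffices to show that $c'$ is bad with probability at most $\varepsilon2^{\operatorname{poly}(n)}$.

We use the Oleinik–Petrovsky–Thom–Milnor bound [3, Ch. 7]. A system of $N$ polynomial equations and inequalities of bounded degree in $N$ real variables has at most $2^{\operatorname{poly}(N)}$ connected components, whatever its coefficients.

By Theorem 1(c), the graph of $c\mapsto\Sigma^*(c)$ is a union of $2^{\operatorname{poly}(n)}$ projections of solution sets of such systems, with $N=\operatorname{poly}(n)$. The union is over the block sizes, the depths, and the supports of the weights. The auxiliary variables are the change of coordinates, the blocks, their inverses, the levels, the weights, and invertible factors certifying positive definiteness.

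Let $g$ be an entry of $\Sigma^*(\cdot)$ or its negative, and fix a threshold $u$. Define
$$A_0=\{z>0:g(z)\ge u\},\qquad A_j=A_{j-1}+[-2\varepsilon,2\varepsilon]\,e_j\quad(1\le j\le m).$$
Each $A_j$ has a description of the same kind. Every line therefore meets it in at most $D=2^{\operatorname{poly}(n)}$ intervals, where $D$ does not depend on $\varepsilon$ or $u$. A line in direction $e_j$ then meets $A_j\setminus A_{j-1}$ in length at most $4\varepsilon D$. By Fubini's theorem,
$$\Pr[c'\in A_m\setminus A_0]\le4\varepsilon Dm/\omega .$$

On the cube $c+[0,\omega]^m$, feasibility gives $|g|\le H=2^{\operatorname{poly}(n)}$. If $c'$ is bad, there are a choice of $g$, a neighbor $\tilde c$, and a multiple $u$ of $\delta/2$ such that $|u|\le H+1$ and $g(c')<u\le g(\tilde c)$. For this $g$ and $u$, we have $c'\in A_m\setminus A_0$.

There are $O(k^2H/\delta)$ pairs $(g,u)$. By a union bound, $c'$ is bad with probability at most $\varepsilon2^{\operatorname{poly}(n)}$. This is at most $\delta$ for a suitable $\varepsilon=2^{-\operatorname{poly}(n)}$. ∎
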